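# A Short Proof of the Rates for Plug-in Conditional Expectations and Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünewälder (2018) showed that plug-in estimators of conditional expectations and probabilities converge at the rate $n^{\alpha-1/2}$, uniformly over Donsker classes and over conditioning sets of volume at least $n^{-\alpha}$. We derive this theorem, under its original hypotheses, from one identity that holds for every sample. The proof needs no lower bound on the empirical denominator and no exceptional event. The same identity gives the other three propositions of that paper, the last one without its growth condition. An example shows that the exponent $\alpha-1/2$ cannot be improved for these estimators.

## 1 Introduction

Many learning methods estimate a conditional expectation $E(f|B)$ by the average $E_n(f|B)$ of $f$ over the observations that fall into $B$. Transition probabilities, the tables of a graphical model and the leaves of a regression tree are all fitted in this way. Since $f$ and $B$ are often selected after seeing the data, error bounds should be uniform in both.

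Grünewälder (2018) established such bounds. His main result, Proposition 3.2, gives the rate $n^{\alpha-1/2}$ for infinite families of conditioning sets whose volume may shrink like $n^{-\alpha}$. His Propositions 3.1, 3.3 and 3.4 treat finite families, finite σ-algebras and growing dyadic σ-algebras. We prove all four and keep their numbers.

The apparent obstacle is that the estimator divides by the empirical probability $P_n(B)$, which can be tiny or zero. Centering $f$ at the true value gives, when $P_n(B)>0$,

$$E_n(f|B)-E(f|B)=\frac{(P_n-P)\big((f-E(f|B))\chi_B\big)}{P_n(B)},$$

where $\chi_B$ is the indicator of $B$. To use this formula one must show that, with high probability, $P_n(B)$ is comparable to $P(B)$ for all admissible $B$ at once. One then bounds the ratio on that event and accounts for its complement.

These steps disappear if we center $f$ at the *estimate*. The residuals of the observations in $B$ sum to zero, even when there are none. Hence, for every sample,

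$$E_n(f|B)-E(f|B)=\frac{(P_n-P)\big((f-E_n(f|B))\chi_B\big)}{P(B)}. \tag{1}$$

The denominator is now deterministic. The random centering costs nothing, because $E_n(f|B)$ is a scalar of absolute value at most $\sup|f|$.

**Comparison.** Three lines of work are closest to ours.

1. Grünewälder (2018) proves the four propositions in a supplement. The supplement was not available to us, so our comparison rests on the main text. That text prepares for growing σ-algebras with a VC inequality (Section 2.2 and Corollary 2.1 there) and restricts their growth. We need neither, and we use no lemma of that paper.

2. The algebra behind (1) is known. Moving a ratio estimate into the numerator and bounding it by $\sup|f|$ is a standard device for particle filters and self-normalized importance sampling (Crisan and Doucet, 2002; Agapiou et al., 2017, Thm. 2.1). There it gives mean square bounds for a fixed weight and a fixed test function. We apply it sample by sample to all the weights $\chi_B$ at once, including those that vanish on the whole sample.

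3. For VC-classes, Balsubramani et al. (2019) bound the error of empirical conditional probabilities uniformly by a multiple of $\sqrt{\log(n)/(nP_n(B))}$. Relative deviation inequalities (see Portier, 2026, for elementary proofs) turn this into the faster rate $\sqrt{\log n}\,n^{(\alpha-1)/2}$ for $\alpha>0$. These results do not imply the theorem considered here. Proposition 3.5 shows that their rate is false for general Donsker classes.

**Contribution.**

1. We reduce the main theorem to identity (1) and the definition of a Donsker class.
2. We obtain the three companion propositions from the same identity. The only additional probabilistic tool is Markov's inequality.
3. We show that the short argument loses at most a logarithmic factor in the worst case.

### 1.1 Preliminaries

Let $S_1,S_2,\ldots$ be i.i.d. with law $P$ on $\mathbb S\subseteq\mathbb R^d$. All subsets of $\mathbb S$ and functions on $\mathbb S$ below are Borel measurable, and $\mu$ is Lebesgue measure. Write $P_n=n^{-1}\sum_{i\le n}\delta_{S_i}$ and $Pf=\int f\,dP$. Put $E(f|B)=P(f\chi_B)/P(B)$ when $P(B)>0$, and

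$$E_n(f|B)=\begin{cases}P_n(f\chi_B)/P_n(B)&\text{if }P_n(B)>0,\\ 0&\text{otherwise.}\end{cases}$$

We identify sets with their indicators, so that $P(A|B)=E(\chi_A|B)$ and $P_n(A|B)=E_n(\chi_A|B)$.

Throughout, $\mathcal F$ is a class of functions with $|f|\le M<\infty$ for all $f\in\mathcal F$. For a family of sets $\mathcal C$, let $\mathcal F_{\mathcal C}=\{f\chi_B:f\in\mathcal F,\ B\in\mathcal C\}$. Every result on conditional expectations contains its counterpart for conditional probabilities: take $\mathcal F$ to be a family of sets and $M=1$.

**Empirical Processes.** Let $\nu_n=\sqrt n\,(P_n-P)$ and $\|\nu_n\|_{\mathcal H}=\sup_{h\in\mathcal H}|\nu_n(h)|$, with $\sup\emptyset=0$. A class $\mathcal H$ is *$P$-Donsker* if $\nu_n$ converges in law in $\ell^\infty(\mathcal H)$ to a tight Gaussian element $G$. Convergence in law means that $E^*\phi(\nu_n)\to E\phi(G)$ for all bounded continuous $\phi$. Stars denote outer expectation and outer probability.

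We write $Y_n\in O_P^*(a_n)$ if

$$\lim_{t\to\infty}\limsup_{n\to\infty}\Pr{}^*(|Y_n|>ta_n)=0.$$

Outer probability is monotone and subadditive, so this property is preserved under domination and finite sums.

## 2 Families of Sets and Functions

We need two standard facts about $\nu_n$. Only the first enters the main theorem.

**Lemma 2.1** (Proof in Appendix A). *If $\mathcal H$ is $P$-Donsker, then $\|\nu_n\|_{\mathcal H}\in O_P^*(1)$.*

**Lemma 2.2** (Proof in Appendix A). *For every finite family of sets $\mathcal A$, every $n$ and every $t>0$,*

$$\Pr(\|\nu_n\|_{\mathcal A}>t)\le t^{-2}\sum_{B\in\mathcal A}P(B).$$

For disjoint sets the right side is at most $t^{-2}$, however many sets there are. This is why growing partitions will need no VC theory.

## 3 Conditioning

We first condition on sets and then on σ-algebras. In each case the rate follows by substituting a suitable family $\mathcal A$ and a number $p$ into the following consequence of (1).

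**Lemma 3.1** (Proof in Appendix B.1). *Suppose that $P(B)\ge p>0$ for all $B\in\mathcal A$. Then, for every $n$ and every sample,*

$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal A}|E_n(f|B)-E(f|B)|\le\frac{\|\nu_n\|_{\mathcal F_{\mathcal A}}+M\|\nu_n\|_{\mathcal A}}{p\sqrt n}.$$

### 3.1 Elementary

For a fixed finite family, $p$ does not depend on $n$.

**Proposition 3.1** (Proof in Appendix B.2). *Let $\mathcal C$ be a finite family of sets of positive probability, and let $\mathcal F_{\mathcal C}$ be $P$-Donsker. Then*

$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal C}|E_n(f|B)-E(f|B)|\in O_P^*(n^{-1/2}).$$

Letting $p$ decrease with $n$ gives the main theorem.

**Proposition 3.2** (Main theorem; proof in Appendix B.1). *Let $P$ have a Lebesgue density bounded below by $b>0$, and let $\mathcal C$ and $\mathcal F_{\mathcal C}$ be $P$-Donsker. For $\alpha\in[0,1/2)$ put $\mathcal C_n=\{B\in\mathcal C:\mu(B)\ge n^{-\alpha}\}$. Then*

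$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal C_n}|E_n(f|B)-E(f|B)|\in O_P^*(n^{\alpha-1/2}).$$

*Likewise, for any family of sets $\mathcal C'$ for which $\mathcal C'_{\mathcal C}$ is $P$-Donsker,*

$$\sup_{A\in\mathcal C'}\sup_{B\in\mathcal C_n}|P_n(A|B)-P(A|B)|\in O_P^*(n^{\alpha-1/2}).$$

### 3.2 Kolmogorov's Conditional Expectation and Probability

Let $\mathcal G$ be a finite σ-algebra. Call two points equivalent if no member of $\mathcal G$ separates them. The equivalence classes, called atoms, are finite intersections of members of $\mathcal G$, and every member of $\mathcal G$ is a union of atoms. The plug-in estimator is

$$E_n(f|\mathcal G)=\sum_{B\text{ an atom}}E_n(f|B)\chi_B.$$

Let $\mathcal P^+_{\mathcal G}$ be the family of atoms of positive probability. The function $\sum_{B\in\mathcal P^+_{\mathcal G}}E(f|B)\chi_B$ is $\mathcal G$-measurable and has the same integral as $f$ over each atom. It is therefore a version of $E(f|\mathcal G)$, and

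$$\|E_n(f|\mathcal G)-E(f|\mathcal G)\|_\infty=\max_{B\in\mathcal P^+_{\mathcal G}}|E_n(f|B)-E(f|B)|. \tag{2}$$

Here $\|\cdot\|_\infty$ is the $P$-essential supremum. For this version, (2) also holds almost surely for the ordinary supremum, since almost surely no observation falls into a null atom.

**Proposition 3.3** (Proof in Appendix B.2). *Let $\mathcal G$ be a finite σ-algebra, and let $\mathcal F_{\mathcal G}$ be $P$-Donsker. Then*

$$\sup_{f\in\mathcal F}\|E_n(f|\mathcal G)-E(f|\mathcal G)\|_{\mathcal L^1(P)}\in O_P^*(n^{-1/2}),$$

*and the same holds for $\|\cdot\|_\infty$.*

Now let $\mathbb S=[0,1]^d$. Let $\mathcal D_k$ consist of the $2^{dk}$ half-open dyadic cubes of side $2^{-k}$, and put $\mathcal G_k=\sigma(\mathcal D_k)$.

**Proposition 3.4** (Proof in Appendix B.2). *Let $P$ have a density bounded below by $b>0$ on $[0,1]^d$. Let $(\lambda_n)$ be any sequence of positive integers such that*

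$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal G_{\lambda_n}}|\nu_n(f\chi_B)|\in O_P^*\big(\sqrt{\log n}\,2^{d\lambda_n/2}\big). \tag{3}$$

*Then*

$$\sup_{f\in\mathcal F}\|E_n(f|\mathcal G_{\lambda_n})-E(f|\mathcal G_{\lambda_n})\|_\infty\in O_P^*\big(\sqrt{\log n}\,2^{3d\lambda_n/2}\,n^{-1/2}\big).$$

Hypothesis (3) is Equation 4 of Grünewälder (2018). The original statement also requires $\lambda_n$ to be non-decreasing and $o(\log n)$. Without this restriction one may take $2^{d\lambda_n}\asymp n^\gamma$, and the resulting rate tends to zero for $\gamma<1/3$.

### 3.3 Sharpness of the Exponent

One might suspect that so short an argument wastes a power of $n$. The next example rules this out. None of the preceding results depends on it.

**Proposition 3.5** (Proof in Appendix C). *Let $P$ be uniform on $(0,1]$. There is a $P$-Donsker σ-algebra $\mathcal C$, containing $A=(1/2,1]$, with the following property. For each $\alpha\in(0,1/2)$ and all large $n$, with probability at least $1/2$,*

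$$\sup_{B\in\mathcal C_n}|P_n(A|B)-P(A|B)|\ge\frac{n^{\alpha-1/2}}{48\lceil\log_4n\rceil^2}.$$

Since $\mathcal C$ is closed under intersections, the hypotheses of Proposition 3.2 hold with $\mathcal C'=\mathcal C$.

## 4 Discussion

All four rates are instances of Lemma 3.1, which assumes nothing about how the observations were generated. Any finite-sample bound on its two empirical process suprema therefore gives a finite-sample bound for the plug-in estimator. The same is true of bounds for dependent data. Both directions are raised in the discussion of Grünewälder (2018). Proposition 3.5 concerns only the plug-in estimator, so it does not settle the question of minimax optimality raised there.

## References

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

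A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1905.12717.

D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing*, 50(3):736–746, 2002.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 2nd edition, 2014.

S. Grünewälder. Plug-in estimators for conditional expectations and probabilities. In *International Conference on Artificial Intelligence and Statistics*, PMLR 84:1513–1521, 2018.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

## A Proofs for Section 2

*Proof of Lemma 2.1.* The function $\phi_t(z)=\min\{1,\|z\|_{\mathcal H}/t\}$ is bounded and continuous, and it dominates the indicator of $\{\|z\|_{\mathcal H}>t\}$. Hence

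$$\limsup_n\Pr{}^*(\|\nu_n\|_{\mathcal H}>t)\le E\phi_t(G).$$

The right side tends to $0$ as $t\to\infty$ by dominated convergence. ∎

*Proof of Lemma 2.2.* We have $\|\nu_n\|_{\mathcal A}^2\le\sum_{B\in\mathcal A}\nu_n(B)^2$ and $E\,\nu_n(B)^2=P(B)(1-P(B))\le P(B)$. Apply Markov's inequality. ∎

## B Proofs of the Rates

### B.1 The Main Theorem

*Proof of Lemma 3.1.* Fix $f\in\mathcal F$ and $B\in\mathcal A$, and put $a=E_n(f|B)$. Whether or not $B$ contains an observation, $|a|\le M$ and $P_n(f\chi_B)=aP_n(B)$. The empirical terms therefore cancel in

$$\nu_n(f\chi_B)-a\,\nu_n(B)=\sqrt n\,\big(aP(B)-P(f\chi_B)\big)=\sqrt n\,P(B)\big(a-E(f|B)\big).$$

This is (1). Take absolute values and use $|a|\le M$ and $P(B)\ge p$. ∎

*Proof of Proposition 3.2.* Every $B\in\mathcal C_n$ has $P(B)\ge bn^{-\alpha}$. Since $\mathcal C_n\subseteq\mathcal C$, Lemma 3.1 gives

$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal C_n}|E_n(f|B)-E(f|B)|\le\frac{n^{\alpha-1/2}}{b}\Big(\|\nu_n\|_{\mathcal F_{\mathcal C}}+M\|\nu_n\|_{\mathcal C}\Big).$$

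The bracket is in $O_P^*(1)$ by Lemma 2.1. The second claim is the case $\mathcal F=\mathcal C'$, $M=1$. ∎

### B.2 The Companion Propositions

*Proof of Proposition 3.1.* Apply Lemma 3.1 with $\mathcal A=\mathcal C$ and $p=\min_{B\in\mathcal C}P(B)$. The two norms are in $O_P^*(1)$ by Lemmas 2.1 and 2.2, respectively. ∎

*Proof of Proposition 3.3.* Apply (2) and Lemma 3.1 with $\mathcal A=\mathcal P^+_{\mathcal G}$ and $p=\min_{B\in\mathcal A}P(B)$. As $\mathcal F_{\mathcal A}\subseteq\mathcal F_{\mathcal G}$, the two norms are in $O_P^*(1)$ by Lemmas 2.1 and 2.2. Finally, $\|\cdot\|_{\mathcal L^1(P)}\le\|\cdot\|_\infty$. ∎

*Proof of Proposition 3.4.* The atoms of $\mathcal G_{\lambda_n}$ are the cubes in $\mathcal D_{\lambda_n}$ and the null set $[0,1]^d\setminus[0,1)^d$. Apply (2) and Lemma 3.1 with $\mathcal A=\mathcal D_{\lambda_n}$ and $p=b2^{-d\lambda_n}$. The first norm is in $O_P^*(\sqrt{\log n}\,2^{d\lambda_n/2})$ by (3). The second is in $O_P^*(1)$ by Lemma 2.2, because the cubes are disjoint. Dividing by $p\sqrt n$ gives the claim. ∎

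## C Proof of the Lower Bound

This appendix alone uses an outside result, the Borisov–Durst theorem (Dudley, 2014, Sec. 7.3): *for a law with masses $p_j$ on a countable set, the class of all subsets is Donsker if and only if $\sum_j\sqrt{p_j}<\infty$.*

*Proof of Proposition 3.5.* For each level $k\ge1$, place $N_k=\lceil2^k/k^2\rceil\le2^k$ intervals of length $4^{-k-1}$ inside $A$. Their total length over all levels is at most $1/4$, so they can all be chosen disjoint. Add the rest of $A$ as one cell, and add the cells $I_j=(2^{-j-1},2^{-j}]$ for $j\ge1$. This is a countable partition of $(0,1]$. Let $\mathcal C$ consist of all unions of its cells.

The square roots of the cell probabilities are summable, since $N_k2^{-k-1}\le k^{-2}+2^{-k}$ and $\sum_j2^{-(j+1)/2}<\infty$. Applying the Borisov–Durst theorem to the index of the cell containing $S_i$ shows that $\mathcal C$ is $P$-Donsker.

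Suppose that $n^{-\alpha}\le1/4$, and put $k=\lceil\log_4n\rceil$, so that $\sqrt n\le2^k<2\sqrt n$. Let $U$ be the union of the level-$k$ intervals that contain no observation. Always $P(U)\le2^{-k}\le n^{-\alpha}$. Each level-$k$ interval is occupied with probability at most $n4^{-k-1}\le1/4$. By Markov's inequality, with probability at least $1/2$ no more than half of them are occupied, and then

$$P(U)\ge\tfrac12N_k4^{-k-1}\ge\frac{1}{16k^2\sqrt n}.$$

Choose $j$ with $n^{-\alpha}\le P(I_j)<2n^{-\alpha}$, and let $B=I_j\cup U\in\mathcal C_n$. The set $A\cap B=U$ contains no observation, so $P_n(A|B)=0$. On the event above, however,

$$P(A|B)=\frac{P(U)}{P(I_j)+P(U)}\ge\frac{n^\alpha P(U)}{3}\ge\frac{n^{\alpha-1/2}}{48k^2}.\qquad∎$$
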